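# DYNAMIC SCALING STABILIZES THE SMALL-STEP ARROW–HURWICZ METHOD FOR CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point nonlinear rescaling method of Griva and Polyak takes implicit steps for a saddle operator whose dual part is rescaled at every iteration. We ask what the rescaling does by itself. We keep the multipliers update and replace the proximal minimization by one gradient step on the classical Lagrangian. Without the rescaling this is the Arrow–Hurwicz method, which can fail on linear programs however small the step is.

The rescaling damps the oscillations for a class of transformations with convex derivative, including the quadratically extrapolated exponential, logarithmic and hyperbolic ones. Consider a $C^2$ convex problem with a Slater point and a nonempty bounded solution set. A small constant step eventually confines the iterates to any prescribed neighborhood of the primal-dual solution set. Small, slowly vanishing steps drive the distance to this set to zero. The step threshold depends on the problem, the transformation, the neighborhood and a bound on the starting point.

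For $C^4$ data satisfying the standard second-order optimality conditions, a small constant step gives convergence of the last iterate with error $O(s^{-1/2})$. This covers linear programs with a unique nondegenerate solution, and the exponent is sharp.

*Key words and phrases.* Nonlinear rescaling, dynamic scaling, Arrow–Hurwicz method, last-iterate convergence.

## 1. Introduction

In this paper we study an explicit counterpart of the proximal point nonlinear rescaling (PPNR) method [11]. A PPNR step combines an implicit proximal step with a diagonal rescaling of the dual space. Implicit steps are a classical source of stability, and the rescaling is usually regarded as a perturbation that the analysis must tolerate. Can the rescaling provide stability when the implicit step is removed?

We show that it can. One instance of the resulting Arrow–Hurwicz nonlinear rescaling (AHNR) method is
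$$x^{s+1}=x^s-k\nabla_xL(x^s,y^s),\qquad y_i^{s+1}=\sqrt{(y_i^s)^2+k^2c_i(x^{s+1})^2}-kc_i(x^{s+1}),\tag{1}$$
where $L$ is the classical Lagrangian. Each multiplier sees only its own value and the current value of its own constraint.

The classical method [1] uses the update $\max\{0,y_i^s-kc_i(x^{s+1})\}$ instead. It can oscillate forever on linear and bilinear problems [3, 13]. For matrix games its averages have recently been shown to converge at the rate $O(1/s)$, while its last iterate need not converge [19]. Known remedies include extrapolation [6, 16], anchoring [23], and modified Lagrangians or auxiliary variables [7, 15]. For unconstrained problems one can also use time-varying steps that are periodically negative [21]. The AHNR method uses none of these devices. In continuous time, memoryless nonlinear adjustment rules are known to solve zero-sum games [5, 14]. We know of no earlier proof that a fixed, memoryless, componentwise multipliers update makes the discrete Arrow–Hurwicz iteration converge on linear programs.

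The effect is invisible to linearization. For a nondegenerate linear program, the linearization in the primal variables and active multipliers has all its eigenvalues on the unit circle. The energy loss is of order four in the distance to the solution, whereas the discretization error is of order three. We remove this error without any nonresonance assumption.

Section 2 states the problem, and Section 3 describes the method. Section 4 proves the convergence results for small steps under the Slater condition and boundedness of the solution set. Section 5 proves the rate $O(s^{-1/2})$ for a small constant step, $C^4$ data and the second-order optimality conditions, and shows that this rate is sharp. Section 6 lists the remaining questions.

## 2. The problem and the basic assumptions

Let $f$ and $-c_1,\dots,-c_m$ be convex $C^2$ functions on $\mathbb R^n$. We consider
$$(\mathcal P)\qquad \min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\}$$
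under two assumptions.

**A.** The solution set $X^*$ is nonempty and bounded.

**B.** There is $\hat x$ with $c_i(\hat x)>0$ for all $i$.

Put $z=(x,y)$ and $L(z)=f(x)-y^Tc(x)$. All norms are Euclidean. Under **A** and **B** the set $Z^*=X^*\times Y^*$ of Karush–Kuhn–Tucker (KKT) pairs is nonempty and compact. Each $z^*\in Z^*$ satisfies
$$L(x^*,y)\le L(z^*)\le L(x,y^*),\qquad x\in\mathbb R^n,\ y\in\mathbb R^m_+.\tag{2}$$
Since $L$ is convex-concave, for $z,z'\in\mathbb R^n\times\mathbb R^m_+$ we have
$$(\nabla_xL(z)-\nabla_xL(z'))^T(x-x')+(c(x)-c(x'))^T(y-y')\ge0.\tag{3}$$

## 3. Arrow–Hurwicz nonlinear rescaling method

We use $C^2$ transformations $\psi:\mathbb R\to\mathbb R$ with the following properties.

$1^0$ $\psi(0)=0$, $\psi'(0)=1$, $\psi''(0)=-1$.

$2^0$ $\psi'>0$, and $\psi'(t)\to0$ as $t\to+\infty$.

$3^0$ $-M\le\psi''<0$ for some constant $M$.

$4^0$ $\psi'$ is convex, $\psi$ is $C^4$ near $0$, and $\kappa=\psi'''(0)>0$.

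Examples are $1-e^{-t}$, $\ln(1+t)$ and $2t/(2+t)$, each continued for $t\le-1/2$ by its second-order Taylor polynomial at $-1/2$. Such extrapolation is customary in nonlinear rescaling [4, 20]. The choice $\psi'(t)=\sqrt{1+t^2}-t$ gives (1).

Given $x^0\in\mathbb R^n$ and $y^0\in\mathbb R^m_{++}$, the AHNR method computes
$$x^{s+1}=x^s-k_s\nabla_xL(x^s,y^s),\tag{4}$$
$$y_i^{s+1}=y_i^s\,\psi'\big(k_i^sc_i(x^{s+1})\big),\qquad k_i^s=k_s/y_i^s,\quad i=1,\dots,m.\tag{5}$$
By $2^0$ the multipliers stay positive. We call the steps *admissible* if
$$0<k_0\le1/2,\qquad k_s-k_s^4\le k_{s+1}\le k_s.\tag{6}$$
Constant steps $k\le1/2$ are admissible, and so are $k_s=(s+s_0)^{-1/3}$ with $s_0\ge8$. Admissible steps satisfy $\sum k_s^2=\infty$, since otherwise $k_s\ge k_0\prod_j(1-k_j^3)>0$ for all $s$, a contradiction.

The dynamic scaling $k_i^s=k_s/y_i^s$ is due to Tseng and Bertsekas [24]. Implicit methods based on it are studied in [2, 4, 11, 20, 22]. As observed in [11], the mean value theorem turns (5) into
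$$y^{s+1}=y^s-k_sR_{s+1}c(x^{s+1})$$
with a positive diagonal matrix $R_{s+1}$. The PPNR method is an implicit step for the rescaled operator $T_R=(\nabla_xL,Rc)$, and (4)–(5) is the explicit alternating step for the same operator.

**Remark 1.** We do not use the monotonicity of $T_R$ asserted in [11, Lemma 4.2], which fails in general. For $L=x-yx$ and a scalar $R\ne1$,
$$(T_R(z)-T_R(z'))^T(z-z')=(R-1)(x-x')(y-y').$$

## 4. Convergence of the AHNR method

Put $h(t)=t-\psi(t)$. For $\lambda>0$, $c\in\mathbb R$ and $t=c/\lambda$ define
$$H(\lambda,c)=\lambda^2h(t),\qquad v(\lambda,c)=-\partial_cH=\lambda(\psi'(t)-1),\qquad \Gamma(\lambda,c)=H(\lambda,c)\min\{1,t^2\}.$$
With $\lambda=y_i/k$, the update (5) reads $\lambda\mapsto\lambda+v(\lambda,c_i)$. We also need the error of the trapezoidal rule,
$$\begin{aligned}D(\lambda,c,c')&=H(\lambda,c')-H(\lambda,c)+\tfrac12\big(v(\lambda,c)+v(\lambda,c')\big)(c'-c)\\&=\int_c^{c'}\Big(\frac{c+c'}2-\sigma\Big)h''(\sigma/\lambda)\,d\sigma.\end{aligned}\tag{7}$$

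Our merit function is
$$\nu(z,k)=\tfrac12\|\nabla_xL(z)\|^2+\sum_{i=1}^mH(y_i/k,c_i(x)).$$
It is a regularized gap function in the spirit of [9]. Residuals of this kind serve as Lyapunov functions for population dynamics [8, 14] and for proximal methods with a fixed nonlinear preconditioner [18]. The damping here comes from part b) of the next lemma: the change of scale caused by the update decreases $H$.

**Lemma 4.1.** *There are $\gamma,C_0>0$, depending only on $\psi$, such that the following holds for all $\lambda>0$ and $c,c'\in\mathbb R$.*

a) *We have*
$$|v|\le M|c|,\quad 0\le H\le Mc^2/2,\quad v^2\le C_0H,\quad 0\le\lambda(v+c)\le C_0H,$$
$$|\lambda\partial_\lambda H|\le Mc^2,\qquad|\lambda\partial_\lambda v|\le M|c|.$$
*Also, $H\ge\gamma c^2$ if $c\le\lambda$, and $H\ge\gamma\lambda c$ if $c\ge\lambda$.*

b) *Let $\lambda'=\lambda+v(\lambda,c)$ and $\Delta v=v(\lambda',c)-v(\lambda,c)$. Then*
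$$H(\lambda',c)-H(\lambda,c)\le-\gamma\Gamma(\lambda,c),\qquad \max\{|c\,\Delta v|,(\Delta v)^2\}\le C_0\Gamma(\lambda,c).$$

c) *We have $|D|\le M(c'-c)^2$. For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $\psi$, such that $|c'-c|\le\delta|c|$ implies $|D|\le\varepsilon(c'-c)^2$.*

*Proof.* Write $H=c^2\alpha(t)$ and $v=-c\beta(t)$, where
$$\alpha(t)=\int_0^1(1-\theta)h''(\theta t)\,d\theta,\qquad\beta(t)=\int_0^1h''(\theta t)\,d\theta.$$
The function $h''$ takes values in $(0,M]$, is nonincreasing, and is strictly decreasing near $0$. Hence $2\alpha$ and $\beta$ take values in $(0,M]$ and are strictly decreasing on $\mathbb R$. Moreover, $\alpha(0)=1/2$, $\alpha'(0)=-\kappa/6$ and $\beta'(0)=-\kappa/2$. By $2^0$, both $t\alpha(t)$ and $t\beta(t)$ tend to $1$ as $t\to+\infty$.

a) The first three bounds follow, because $\beta^2/\alpha$ is bounded. Next, $\lambda(v+c)=\lambda^2(t-h'(t))\ge0$ by concavity of $h'$. The ratio $(t-h'(t))/h(t)$ has the limits $0,\kappa,1$ at $-\infty,0,+\infty$, so it is bounded. The bounds on the derivatives follow from
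$$\lambda\partial_\lambda H=c^2(2\alpha-\beta),\qquad\lambda\partial_\lambda v=c(h''-\beta).$$
Finally, $\alpha(t)\ge h(1)$ for $t\le1$, and convexity gives $h(t)\ge h(1)t$ for $t\ge1$.

b) We may assume $t\ne0$. Then $t'=c/\lambda'=t/\psi'(t)>t$, so the ratios
$$\frac{\alpha(t)-\alpha(t')}{\alpha(t)\min\{1,t^2\}},\qquad\frac{\beta(t)-\beta(t')}{\alpha(t)\min\{1,t^2\}}$$
are positive and continuous. As $t\to0$ we have $t'-t\sim t^2$, and they tend to $\kappa/3$ and $\kappa$. As $t\to+\infty$ we have $t'/t\to\infty$, and both tend to $1$. As $t\to-\infty$ we have $t'\to-1/h''(-\infty)$, and strict monotonicity of $\alpha,\beta$ gives finite positive limits.

Both ratios therefore lie between positive constants. This proves the bounds on the change of $H$ and on $|c\,\Delta v|$. The remaining bound follows from $|\Delta v|\le M|c|$.

c) The linear factor in (7) has integral zero. Thus $|D|$ is at most $(c'-c)^2$ times the oscillation of $h''$ between $c/\lambda$ and $c'/\lambda$. The functions $\theta\mapsto h''(\pm e^\theta)$ are continuous, monotone and bounded, hence uniformly continuous. Both claims follow. □

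For a sequence generated by (4)–(5) we write
$$p^s=\nabla_xL(z^s),\quad c^s=c(x^s),\quad d^s=c^{s+1}-c^s,\quad\lambda^s=y^s/k_s,\quad v_i^s=v(\lambda_i^s,c_i^{s+1}),$$
so that $y^{s+1}=y^s+k_sv^s$. We fix $z^*\in Z^*$, put $E(z)=1+\frac12\|z-z^*\|^2$, and set
$$S^s=\sum_iH(\lambda_i^s,c_i^{s+1}),\quad V^s=\tfrac12(p^s)^Tp^{s+1}+S^s,\quad\nu^s=\nu(z^s,k_s),\quad E^s=E(z^s).$$

**Lemma 4.2.** *For $s\ge1$ let $\theta_s=k_{s-1}/k_s-1$, and let $Q_s$ be the mean of $\nabla^2_{xx}L(\cdot,y^{s-1})$ over the segment $[x^{s-1},x^s]$. Then*
$$\begin{aligned}V^s-V^{s-1}\le{}&\frac{k_{s-1}}8(p^s-p^{s-1})^TQ_s(p^s-p^{s-1})+\frac{\theta_s}2(v^{s-1})^Td^s+\sum_iD(\lambda_i^s,c_i^s,c_i^{s+1})\\&+\sum_i\Big[H(\lambda_i^s,c_i^s)-H(\lambda_i^{s-1},c_i^s)-\tfrac12\big(v(\lambda_i^s,c_i^s)-v_i^{s-1}\big)d_i^s\Big].\end{aligned}\tag{8}$$

*Proof.* We have $\nabla_xL(x^s,y^{s-1})=p^{s-1}-k_{s-1}Q_sp^{s-1}$. Apply (3) to the points $(x^{s+1},y^{s+1})$ and $(x^s,y^{s-1})$, and divide by $k_s$:
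$$(p^{s+1}-p^{s-1})^Tp^s\le-k_{s-1}(p^s)^TQ_sp^{s-1}+\big(v^s+(1+\theta_s)v^{s-1}\big)^Td^s.$$
Since $Q_s\succeq0$,
$$-(p^s)^TQ_sp^{s-1}\le\tfrac14(p^s-p^{s-1})^TQ_s(p^s-p^{s-1}).$$
Divide by two, add $S^s-S^{s-1}$, and use (7). □

In the rest of this section, the constants in $O(\cdot)$ depend only on the problem, $\psi$, $z^*$ and a radius $\rho$. In particular, they do not depend on how small the multipliers are. If $\|z^s\|\le\rho$, Lemma 4.1 a) gives
$$z^{s+1}-z^s=O(k_s),\qquad \tfrac12\|p^s\|^2+S^s=\nu^s+O(k_s),\qquad V^s=\nu^s+O(k_s).\tag{9}$$

**Lemma 4.3.** *There is $\gamma_1>0$, depending only on $\psi$, $m$ and $z^*$, with the following property. For all $\rho,\varepsilon>0$ there is $\bar k>0$ such that, for every run with admissible steps and $k_0\le\bar k$, one can define numbers $\tilde V^s$ satisfying*
$$|\tilde V^s-\nu^s|\le\varepsilon,\qquad\tilde V^{s+1}-\tilde V^s\le k_s^2\Big(\varepsilon-\gamma_1\frac{(S^s)^2}{E^s}\Big)$$
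*whenever $\|z^s\|\le\rho$.*

*Proof.* We estimate the step from $s-1$ to $s$. Let $\|z^{s-1}\|\le\rho$, $k=k_{s-1}$ and $\Gamma_i=\Gamma(\lambda_i^{s-1},c_i^s)$. For small $\bar k$ the next two iterates have norm at most $\rho+1$. Then $p^s-p^{s-1}=O(k)$ and, by (6), $\theta_s=O(k^3)$. Since $d^s=-k_s\nabla c(x^s)p^s+O(k^2)$, we obtain
$$d^s=O(k),\qquad d^s-d^{s-1}=O(k^2).\tag{10}$$

We have $\lambda^s=(1+\theta_s)(\lambda^{s-1}+v^{s-1})$. By Lemma 4.1 a), dropping the factor $1+\theta_s$ in the last sum of (8) costs $O(k^3)$. Lemma 4.1 b) now gives
$$V^s-V^{s-1}\le O(k^3)+\sum_i\big[D_i-\gamma\Gamma_i+\tfrac12|\Delta v_i\,d_i^s|\big].\tag{11}$$
Here $D_i=D(\lambda_i^s,c_i^s,c_i^{s+1})$, and $\Delta v_i$ is taken at $(\lambda_i^{s-1},c_i^s)$.

Fix $\delta\in(0,1)$ and take $\bar k$ small in terms of $\delta$ and $\rho$. There are two cases.

If $|c_i^s|\ge\delta$, then $|d_i^s|/|c_i^s|=O(k/\delta)$. By Lemma 4.1 b) and c), the bracket in (11) is at most $-\gamma\Gamma_i/2+\delta k^2$.

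If $|c_i^s|<\delta$, we use $(\Delta v_i)^2\le C_0\Gamma_i$ and $|D_i|\le M(d_i^s)^2$. The bracket is then at most $-\gamma\Gamma_i/2+C_1(d_i^s)^2$, where $C_1=M+C_0/(8\gamma)$.

The errors from the second case telescope. Let $\chi$ be the projection onto $[-2\delta,2\delta]$. The product $(\chi(c_i^{s+1})-\chi(c_i^s))d_i^s$ is always nonnegative. In the second case it equals $(d_i^s)^2$, because $|d_i^s|\le\delta$. With $\Sigma^s=\sum_i\chi(c_i^{s+1})d_i^s$ we have
$$\sum_i\big(\chi(c_i^{s+1})-\chi(c_i^s)\big)d_i^s=\Sigma^s-\Sigma^{s-1}-\sum_i\chi(c_i^s)(d_i^s-d_i^{s-1}).$$
By (10) the last sum is $O(\delta k^2)$. Hence $\tilde V^s=V^s-C_1\Sigma^s$ satisfies
$$\tilde V^s-\tilde V^{s-1}\le-\frac\gamma2\sum_i\Gamma_i+O(\delta k^2+k^3),\qquad\tilde V^{s-1}=\nu^{s-1}+O(k).$$
Choosing first $\delta$ and then $\bar k$ makes the two errors at most $\varepsilon k^2$ and $\varepsilon$.

It remains to bound $\Gamma_i$ from below. Let $H_i=H(\lambda_i^{s-1},c_i^s)$. Then $(c_i^s)^2\ge2H_i/M$, and $2k^2H_i\le M$ for small $\bar k$. Therefore
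$$\Gamma_i\ge\frac{2k^2H_i^2}{M(1+\|y^{s-1}\|^2)}.$$
The claim follows from $\sum_iH_i^2\ge(S^{s-1})^2/m$ and $1+\|y\|^2\le(4+2\|z^*\|^2)E(z)$. □

**Lemma 4.4.** *If $\|z^s\|\le\rho$, then*
$$E^{s+1}-E^s\le k_s^2\big(2C_0S^s-\tfrac12\|p^s\|^2\big)+O(k_s^3).$$

*Proof.* With $k=k_s$,
$$E^{s+1}-E^s=-k(p^s)^T(x^s-x^*)+k(v^s)^T(y^s-y^*)+\frac{k^2}2\big(\|p^s\|^2+\|v^s\|^2\big).$$
Convexity and (2) give
$$-(p^s)^T(x^s-x^*)\le L(z^*)-L(z^s),\qquad-(c^{s+1})^T(y^s-y^*)\le L(x^{s+1},y^s)-L(z^*).$$
Since $y^*\ge0$, Lemma 4.1 a) gives
$$(v^s+c^{s+1})^T(y^s-y^*)\le kC_0S^s,\qquad\|v^s\|^2\le C_0S^s.$$
Combine these bounds with $L(x^{s+1},y^s)-L(z^s)=-k\|p^s\|^2+O(k^2)$. □

**Lemma 4.5.** *For every $\varepsilon>0$ there is $\delta>0$ such that $y>0$, $0<k\le1$ and $\nu(z,k)\le\delta$ imply $\operatorname{dist}(z,Z^*)\le\varepsilon$.*

*Proof.* Consider any sequence of such pairs $(z,k)$ along which $\nu\to0$. By Lemma 4.1 a) and $y_i/k\ge y_i$,
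$$\nabla_xL(z)=o(1),\qquad c_i(x)\ge-o(1),\qquad y_ic_i(x)\le o(1)(1+y_i).\tag{12}$$
Convexity gives $L(z)\le L(\hat x,y)+\|\nabla_xL(z)\|\,\|x-\hat x\|$. By **B** and (12), there is $\sigma>0$ such that eventually
$$f(x)+\sigma\|y\|\le f(\hat x)+o(1)(1+\|x\|).\tag{13}$$

The convex function $\max\{f-f(x^*),-c_1,\dots,-c_m\}$ has the nonempty bounded sublevel set $X^*$, so it grows at least linearly in $\|x\|$. Along our sequence it is at most $O(1)+o(1)\|x\|$. Thus $x$ is bounded, and by (13) so is $y$. By (12) every limit point is a KKT pair. □

We can now prove the first main result.

**Theorem 4.6.** *Let **A** and **B** hold, and let $\psi$ satisfy $1^0$–$4^0$. For all $\rho_0,\varepsilon>0$ there is $\bar k>0$ such that every sequence (4)–(5) with $\|z^0\|\le\rho_0$, $y^0>0$, admissible steps and $k_0\le\bar k$ has the following properties.*

a) *It is bounded, and $\operatorname{dist}(z^s,Z^*)\le\varepsilon$ for all large $s$.*

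b) *If $k_s\to0$, then $\operatorname{dist}(z^s,Z^*)\to0$.*

*Proof.* We may assume $\varepsilon\le1$. Take $\delta$ from Lemma 4.5, and let $\bar E$ be the maximum of $E$ over the points within distance $1$ of $Z^*$. Put $K=(2C_0+1)^2/(4\gamma_1)$, and choose $\mu\in(0,1)$ with
$$(K+2+\ln\bar E)\mu\le\delta/4.\tag{14}$$
Since $H\le Mc^2/2$, there is $\bar U\ge\delta$, independent of the steps, with $\nu^0+\mu\ln E^0\le\bar U$ whenever $\|z^0\|\le\rho_0$. Choose $\rho\ge\rho_0$ so that $\mu\ln E(z)\le\bar U+\delta$ implies $\|z\|\le\rho-1$.

Apply Lemma 4.3 with this $\rho$ and an accuracy $\varepsilon'\le\delta/8$ such that $2\varepsilon'E(z)\le\mu^2$ for $\|z\|\le\rho$. Put
$$U^s=\tilde V^s+\mu\ln E^s.$$
Suppose $\|z^s\|\le\rho$. Lemmas 4.3 and 4.4 and concavity of the logarithm give
$$U^{s+1}-U^s\le-\frac{k_s^2}{E^s}\Big[\gamma_1(S^s)^2-2C_0\mu S^s+\frac\mu2\|p^s\|^2\Big]+\varepsilon'k_s^2+O(k_s^3).$$
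The bracket is at least $\mu(\frac12\|p^s\|^2+S^s)-K\mu^2$. By (9), for small $\bar k$,
$$U^{s+1}-U^s\le-\frac{\mu k_s^2}{E^s}\big(\nu^s-(K+1)\mu\big).$$
If $\nu^s\le(K+2)\mu$, then $E^s\le\bar E$ by Lemma 4.5, and (14) yields $U^s\le3\delta/8$. Consequently, for small $\bar k$,
$$U^s\ge\frac\delta2\ \Rightarrow\ U^{s+1}\le U^s-\frac{\mu^2k_s^2}{E^s},\qquad\quad U^s<\frac\delta2\ \Rightarrow\ U^{s+1}\le\frac{3\delta}4.\tag{15}$$

We claim that $\|z^s\|\le\rho$ and $U^s\le\bar U+\delta/8$ for all $s$. This holds for $s=0$. If it holds for $s$, then $\mu\ln E^s\le\bar U+\delta/4$, so $\|z^s\|\le\rho-1$. For small $\bar k$, (9) and (15) give the claim for $s+1$.

Thus $E^s$ is bounded. Since $\sum k_s^2=\infty$, (15) shows that $U^s<\delta/2$ for some $s$, and that $U^s\le3\delta/4$ from then on. For these indices $\nu^s\le\delta$, which proves a).

If $k_s\to0$, apply a) to sufficiently late tails of the sequence, with $\rho$ in place of $\rho_0$ and an arbitrarily small $\varepsilon$. This proves b). □

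## 5. Rate of convergence of the AHNR method

From now on $k_s=k$ is constant and the data are $C^4$. Let the constraints active at $x^*$ be $1,\dots,r$. Denote their Jacobian at $x^*$ by $B$, and put $Q=\nabla^2_{xx}L(z^*)$. We assume the standard second-order optimality conditions.

**C.** $\operatorname{rank}B=r$, $\ y_i^*>0$ for $i\le r$, and $Q$ is positive definite on $\ker B$.

Then $Z^*=\{z^*\}$. A linear program with a unique nondegenerate solution satisfies **C** with $Q=0$.

In Lemmas 5.1–5.3 we assume $r=m$. The passive constraints are restored in Theorem 5.4.

We first separate the directions that have no linear damping. Let $N$ be the largest $B^TB$-invariant subspace of $\ker Q$, and let $N'=BN$. By **C**, $B$ is injective on $N$, and the restriction $G$ of $BB^T$ to $N'$ is positive definite. Also by **C**, the matrix
$$J=\begin{pmatrix}Q&-B^T\\B&0\end{pmatrix}$$
is nonsingular. Since $QN=0$ and $B^TN'\subset N$, both $N\times N'$ and its orthogonal complement are invariant under $J$. Write
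$$z-z^*=(\xi,\eta)+w,\qquad(\xi,\eta)\in N\times N',\quad w\perp N\times N',$$
and put
$$u=B\xi,\qquad\zeta=(u,\eta),\qquad a=\|z-z^*\|,\qquad b=\|w\|\le a.$$

On $N'\times N'$ define the linear map
$$\Lambda(u,\eta)=\big(u+kG\eta,\ \eta-k(u+kG\eta)\big),$$
and write $\Lambda^j\zeta=(u_j,\eta_j)$. On $N'$ define the symmetric trilinear form
$$\tau(e,e',e'')=\sum_ie_ie_i'e_i''/y_i^*,\qquad\tau(e)=\tau(e,e,e).$$
Let $\pi(e)\in N'$ be the vector representing the functional $\tau(e,e,\cdot)$.

The superscript $+$ denotes the result of one step (4)–(5). We consider $a\le\varepsilon$ and $k\le\varepsilon$ for a small $\varepsilon$. The constants in Lemmas 5.1–5.3 do not depend on $z$, $k$ or $\varepsilon$. The symbol $\mathcal E$ denotes any quantity that is $O(\varepsilon k^2(a^4+b^2))$. For example, $k^3a^4$, $k^3a^2b$, $k^2a^5$ and $k^2a^3b$ are of this type.

**Lemma 5.1.** *We have*
$$\zeta^+=\Lambda\zeta+\frac{\kappa k^2}2\big(0,\pi(u_1)\big)+O\big(k(a^3+ab)\big),\tag{16}$$
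$$w^+=(I-kJ)w+O(k^2b+ka^2).\tag{17}$$
*There is a positive definite quadratic form $P$ in $w$, independent of $k$, with*
$$P(w^+)-P(w)\le-\tfrac12kb^2+O(ka^4).\tag{18}$$

*Proof.* Expansion of (5) gives
$$y_i^+=y_i-kc_i(x^+)+\frac{\kappa k^2}{2y_i^*}c_i(x^+)^2+O(k^2a^3).\tag{19}$$
The linear part of the step equals $I-kJ+O(k^2)$ and preserves both invariant subspaces. The nonlinear part is $O(ka^2)$. This gives (17).

Let $g$ be one of $f,-c_1,\dots,-c_m$, and let $e\in N$. The matrix $Q$ is a positive combination of the Hessians of these functions at $x^*$. Hence the nonnegative $C^2$ function $e^T\nabla^2g(\cdot)e$ vanishes at $x^*$. Therefore, at points $x'$ within $O(a)$ of $x^*$,
$$e^T\nabla^2g(x')e=O(a^2\|e\|^2),\qquad\nabla^2g(x')e=O(a\|e\|).\tag{20}$$

Integrate along $[x^*,x]$, using (20) and the Cauchy–Schwarz inequality for the semidefinite Hessians. This shows that the projection of $\nabla g(x)-\nabla g(x^*)$ on $N$ is $O(a^3+ab)$, and that
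$$g(x)-g(x^*)-\nabla g(x^*)^T(x-x^*)=O(a^4+b^2).$$
Consequently $u^+=u+kG\eta+O(k(a^3+ab))$. Applying the last estimate at $x^+$ and using (17), we see that the projection of $c(x^+)$ on $N'$ is $u_1+O(a^3+ab)$, while $c(x^+)=u_1+O(b+a^2)$. Projecting (19) on $N'$ gives (16).

Since $J+J^T\succeq0$, the eigenvalues of $J$ have nonnegative real parts. Suppose that $(e,e')$ is orthogonal to $N\times N'$ and $J(e,e')=i\omega(e,e')$ with $\omega$ real. Then $Qe=0$ and $B^TBe=\omega^2e$. The real and imaginary parts of $e$ therefore lie in $N$, so $e=0$. It follows that $B^Te'=0$, and so $e'=0$.

Thus $-J$ is stable on the $w$-space. Lyapunov's theorem gives $P$ with $\nabla P(w)^TJw=\|w\|^2$. Now (18) follows from (17) and Young's inequality. □

We write $V(z)$ for the value $V^0$ of the run that starts at $z^0=z$.

**Lemma 5.2.** *There is $\gamma_2>0$ such that*
$$V(z^+)-V(z)\le-\gamma_2k^2\|u\|^4+\frac{\kappa k}{12}\tau(u_2-u_1)+\mathcal E.\tag{21}$$

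*Proof.* We use (8) with $s=1$ and $\theta_1=0$. By Lemma 5.1, up to errors $O(b+a^2)$,
$$p^0=-B^T\eta_0,\qquad p^1=-B^T\eta_1,\qquad c^1=u_1,\qquad v^0=-u_1.$$
Since $B^T\eta_0\in N$, (20) gives $Q_1p^0=O(b+a^2)$. Hence
$$p^1-p^0=-kQ_1p^0-k\nabla c(x^1)^Tv^0=kB^Tu_1+O(k(b+a^2)).$$
Since also $B^Tu_1\in N$, (20) shows that the first term of (8) is $O(k^3(a^4+b^2))$.

Next,
$$d^1=-kBp^1+O(ka^2)=u_2-u_1+O(k(b+a^2)),\qquad d^1=O(ka).$$
Near zero $h'''(t)=-\kappa+O(t)$, and $1/\lambda_i^1=(k/y_i^*)(1+O(a))$. So (7) gives
$$\sum_iD(\lambda_i^1,c_i^1,c_i^2)=\frac{\kappa k}{12}\sum_i\frac{(d_i^1)^3}{y_i^*}+O(k^4a^4)=\frac{\kappa k}{12}\tau(u_2-u_1)+\mathcal E.$$

Finally, $\Gamma(\lambda_i^0,c_i^1)$ lies between two positive multiples of $k^2(c_i^1)^4$. By Lemma 4.1 b), the last sum in (8) is at most $-\gamma'k^2\|c^1\|^4+O(k^3a^4)$ for some $\gamma'>0$. Since $c^1=u+O(b+a^2+ka)$, we obtain (21). □

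The cubic term in (21) can exceed the damping term near $z^*$. We remove it by modifying the energy, as in the backward error analysis of symplectic integrators [12].

**Lemma 5.3.** *There are $\gamma_3,C_2>0$ and $\varepsilon>0$ such that for every $k\le\varepsilon$ some $C^1$ function $W$ on $\mathbb R^n\times\mathbb R^m_{++}$ satisfies, for $a\le\varepsilon$,*
$$C_2^{-1}a^2\le W(z)\le C_2a^2,\qquad W(z^+)\le W(z)-\gamma_3k^2W(z)^2.$$

*Proof.* Each eigenvector of $G$ determines a $2\times2$ block of $\Lambda$. This block has determinant $1$ and trace $2\cos\omega$, where $\omega$ is the corresponding eigenvalue of $\Omega=\arccos(I-k^2G/2)$. Put
$$F=\Omega(\sin\Omega)^{-1}-I,\qquad\Xi=\tfrac12(I+F)(\Lambda-\Lambda^{-1}),$$
with $F$ acting on both components. Then $F=O(k^2)$, $\Xi=O(k)$ and $e^\Xi=\Lambda$.

*A quadratic correction.* Let
$$P_0(\zeta)=\tfrac12\big(u^TFu+\eta^TFG\eta+k\,u^TFG\eta\big).$$
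Direct substitution gives $P_0(\Lambda\zeta)=P_0(\zeta)$ and $(\nabla_\eta P_0)(\Lambda\zeta)=F(u_2-u_0)/(2k)$. The coefficients of $P_0$ are $O(k^2)$, so (16) yields
$$P_0(\zeta^+)-P_0(\zeta)=\frac{\kappa k}4\tau\big(u_1,u_1,F(u_2-u_0)\big)+\mathcal E.\tag{22}$$

*A cubic correction.* On the finite-dimensional space of cubic forms $\phi$ in $\zeta$, define $(\mathcal D\phi)(\zeta)=\nabla\phi(\zeta)^T\Xi\zeta$. Then $\mathcal D=O(k)$ and $\phi\circ\Lambda=e^{\mathcal D}\phi$. For the cubic forms
$$P_1=\tau(u_1)-3\tau(u_1,u_1,u_0),\qquad P_2=\tau(u_1)$$
we have
$$\tau(u_2-u_1)=(e^{\mathcal D}-I)P_1+3\tau(u_1,u_1,u_2-u_0),$$
$$2\mathcal DP_2=3\tau\big(u_1,u_1,(I+F)(u_2-u_0)\big).$$
Hence the cubic terms in (21) and (22) add up to
$$\frac{\kappa k}{12}\big[(e^{\mathcal D}-I)P_1+2\mathcal DP_2\big]=\frac{\kappa k}{12}(e^{\mathcal D}-I)P_3,$$
where
$$P_3=P_1+2\Big(\sum_{j\ge0}\frac{\mathcal D^j}{(j+1)!}\Big)^{-1}P_2.$$
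The operator inverted here is $I+O(k)$. Thus the coefficients of $P_3$ are bounded uniformly in $k$, whatever resonances the eigenvalues of $\Omega$ have.

By (16), $kP_3(\zeta^+)-kP_3(\Lambda\zeta)=\mathcal E$. Therefore $W_1=V+P_0-\frac{\kappa k}{12}P_3$ satisfies
$$W_1(z^+)-W_1(z)\le-\gamma_2k^2\|u\|^4+\mathcal E.\tag{23}$$

*Damping of the other variables.* Let $P_4(\zeta)=-u^T\eta\,(\|u\|^2+\eta^TG\eta)$. By (16),
$$\zeta^+-\zeta=k(G\eta,-u)+O(\varepsilon ka),$$
and so
$$kP_4(\zeta^+)-kP_4(\zeta)=k^2\big(\|u\|^4-(\eta^TG\eta)^2\big)+\mathcal E.\tag{24}$$
Put $W=W_1+\frac{\gamma_2}2kP_4+\mu kP(w)$ with $\mu\in(0,1)$. By (18), (23) and (24),
$$W(z^+)-W(z)\le-\frac{k^2}2\Big[\gamma_2\big(\|u\|^4+(\eta^TG\eta)^2\big)+\mu b^2\Big]+O(\mu k^2a^4)+\mathcal E.$$
We have $a^4=O(\|u\|^4+(\eta^TG\eta)^2+\varepsilon^2b^2)$. Choosing first $\mu$ and then $\varepsilon$ small makes the right-hand side at most a negative constant times $k^2a^4$.

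Finally, $W(z)=\frac12\|J(z-z^*)\|^2+O(\varepsilon a^2)$, and $J$ is nonsingular. Both assertions follow. □

**Theorem 5.4.** *Let the data be $C^4$, let **A**, **B** and **C** hold, and let $\psi$ satisfy $1^0$–$4^0$. There is a constant $C_3$, depending only on the problem and $\psi$, with the following property. For every $\rho_0$ there is $\bar k>0$ such that each sequence (4)–(5) with $\|z^0\|\le\rho_0$, $y^0>0$ and a constant step $0<k\le\bar k$ converges to $z^*$, and*
$$\limsup_{s\to\infty}\sqrt s\,\|z^s-z^*\|\le C_3/k.$$

*Proof.* Delete the passive constraints. The reduced problem satisfies **C**. Let $\Phi$ be its iteration map, and take its $\varepsilon$ and $W$ from Lemma 5.3. Decrease $\varepsilon\le1$ so that the passive constraints are at least some $\sigma>0$ within distance $\varepsilon$ of $x^*$.

By Theorem 4.6 there is $\bar k\le\varepsilon$ such that $\|z^s-z^*\|\le\varepsilon$ for all large $s$. For such $s$ and $i>r$, we have $y_i^{s+1}\le qy_i^s$ with $q=\psi'(k\sigma)<1$. The passive multipliers are therefore $O(q^s)$, where constants may now depend on the run.

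It follows that $\hat z^s=(x^s,y_1^s,\dots,y_r^s)$ satisfies $\hat z^{s+1}=\Phi(\hat z^s)+O(q^s)$. Since $W$ is $C^1$, the numbers $\omega_s=W(\hat z^s)$ satisfy, for some $C$ and all large $s$,
$$\omega_{s+1}\le\omega_s-\gamma_3k^2\omega_s^2+Cq^s.$$
Put $\tilde\omega_s=\omega_s+(C+1)q^s/(1-q)>0$. For large $s$,
$$\tilde\omega_{s+1}\le\tilde\omega_s-\gamma_3k^2\omega_s^2-q^s\le\tilde\omega_s-\tfrac12\gamma_3k^2\tilde\omega_s^2.$$
Thus $1/\tilde\omega_{s+1}\ge1/\tilde\omega_s+\gamma_3k^2/2$. The theorem follows with $C_3=\sqrt{2C_2/\gamma_3}$. □

The last theorem shows that the rate is sharp, even among a much wider class of updates. It also shows that neither the dynamic scaling nor property $4^0$ can simply be dropped.

**Theorem 5.5.** *For the problem $\min\{x\mid x\ge0\}$, whose solution is $z^*=(0,1)$, consider*
$$x^{s+1}=x^s-k(1-y^s),\qquad y^{s+1}=\varphi(y^s,x^{s+1}),\qquad k>0.$$

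a) *Let $\varphi(y,0)=y$ for all $y$, let $\varphi(y,c)$ be $C^3$ near $(1,0)$, and let $0<-k\,\partial_c\varphi(1,0)<3$. If $z^0\ne z^*$ and $z^s\to z^*$, then*
$$\liminf_{s\to\infty}\sqrt s\,\|z^s-z^*\|>0.$$
*This applies to the AHNR method for every $k<\sqrt3$.*

b) *For the fixed scaling $\varphi=y\psi'(kc)$, the starting points with $y^0>0$ from which $z^s\to z^*$ form a null set.*

c) *Let $\varphi=y\psi'(kc/y)$, where $\psi'(0)=1$ and $\psi'$ is $C^1$ and concave near $0$. Then $z^*$ is not asymptotically stable. This includes the classical method, for which $\psi'(t)=\max\{0,1-t\}$.*

*Proof.* a) If $z^{s+1}=z^*$, then $y^s=1$ and $x^s=0$. So $z^s\ne z^*$ for all $s$.

The linearization at $z^*$ has determinant $1$ and trace in $(-1,2)$. Its eigenvalues are $\varrho=e^{i\omega}$ and $\bar\varrho$, with $0<\omega<2\pi/3$. In a linear complex coordinate $\zeta$ the step is
$$\zeta^+=\varrho\zeta+\sum_{j+l=2}b_{jl}\zeta^j\bar\zeta^l+O(|\zeta|^3).$$
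We make the standard normal form substitution [17]
$$\tilde\zeta=\zeta+\sum_{j+l=2}\frac{b_{jl}}{\varrho-\varrho^{j-l}}\zeta^j\bar\zeta^l,$$
whose denominators are nonzero. It gives $\tilde\zeta^+=\varrho\tilde\zeta+O(|\tilde\zeta|^3)$. Hence $|\tilde\zeta^+|^{-2}\le|\tilde\zeta|^{-2}+O(1)$, which proves the claim.

b) In the coordinates $(x,\ln y)$ the step is a composition of two shears, so it is an area-preserving bijection. Let $\mathcal O$ be a disc of area $\delta$ centered at $z^*$. The sets
$$\{z^0\mid z^s\in\mathcal O\text{ for all }s\ge j\}$$
increase with $j$ and have area at most $\delta$. Their union contains every starting point from which $z^s\to z^*$, and $\delta$ is arbitrary.

c) With $t=kx^+/y$, the Jacobian determinant of the step is $\psi'(t)-t\psi''(t)$. Near $z^*$ this is at least $1$, by concavity. The step is therefore injective and does not decrease area in some neighborhood of $z^*$. By the argument in b), the points whose orbits stay in this neighborhood and converge to $z^*$ form a null set. □

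## 6. Concluding remarks

For transformations with properties $1^0$–$4^0$ and small steps, the step-to-step rescaling in the PPNR method is a source of stability in its own right. It suffices for convergence in the sense of Theorems 4.6 and 5.4, with one gradient of the classical Lagrangian and one evaluation of the constraints per iteration.

The damping is weak. Extrapolated methods converge linearly on affine problems [10], so we do not propose the AHNR method as a faster solver. Theorem 5.5 a) shows that the slow rate is shared by all the smooth memoryless updates described there.

Two questions remain open. The first is whether a small constant step gives exact convergence under **A** and **B** alone, for example on degenerate linear programs. In that setting we proved only confinement to a prescribed neighborhood for constant steps, and convergence in distance for vanishing steps. The second is to find an explicit threshold $\bar k$, in particular one that does not depend on the starting point when the data are linear.
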